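# Exponential Complexity in Nonlinear Games of Ordered Preference: A Tight Lower Bound for Finite-Precision Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game of ordered preference (GOOP), each player minimizes $K$ objectives in strict order of priority. The complete Karush–Kuhn–Tucker (KKT) system of such a game grows like $2^K$. Lee, Li, Peters, Bakirtzis, and Fridovich-Keil replaced it by a system of polynomial size and proved equivalence for a class of quadratic games. We show that, arbitrarily close to that class, the factor $2^K$ belongs to the equilibrium problem itself, provided the objectives are black boxes whose values and Taylor expansions are read with finite absolute precision.

Our games have one player and $K$ variables. They are analytic, generally nonconvex, perturbations of size $\epsilon$ of one convex quadratic GOOP. Each has a unique local equilibrium, near which every level has a smooth solution set and quadratic growth. Any deterministic algorithm or certificate that is valid on this class and locates the equilibrium within $2^{-d}$ must read at least $2^K(d-\log_2(12/\epsilon))$ bits, already on the quadratic game. That game has a certificate of $2^K(d+3)+2$ bits, so the factor $2^K$ is exact. For $d\ge C(K^3+\log(1/\epsilon))$, a randomized algorithm that reads $r$ numbers to $b$ bits each needs $rb\ge\frac12(4/3)^Kd$. If $b$ is also polynomial in $K$, it needs $r\ge2^{K-O(\log^2K)}$.

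**Key words.** Lexicographic preferences, hierarchical games, oracle complexity, lower bounds

## 1. Introduction

Strict priorities arise whenever one requirement, such as safety, may not be traded against another, such as comfort. Games of ordered preference [9] model interacting agents with such priorities. Each player minimizes a first objective, then a second over the minimizers of the first, and so on through $K$ levels. Replacing the levels one at a time by their KKT conditions gives the *complete* KKT system, which roughly doubles in size at each level.

Lee et al. [8] introduced a *reduced* KKT system of polynomial size. They proved that it has the same primal solutions as the complete system for partially convex quadratic objectives and linear constraints, under rank and strict complementarity conditions. They attribute the exponential growth to the way the hierarchy is flattened, rather than to the equilibrium conditions. For nonlinear games, they leave open both equivalence and the existence of easily checked sufficient conditions.

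We ask how cheap *any* reliable equilibrium test can be for nonlinear games. Counting equations does not settle this, because one equation may contain a derivative of order $K$ or require very high precision. We therefore count the bits of information about the objectives that a test reads, in the tradition of information-based complexity [10, 12].

Oracle lower bounds are known for bilevel problems, both lexicographic [19] and of leader–follower type [2, 5], but they do not address growth in the number of levels. Multilevel linear programming is complete for the levels of the polynomial hierarchy [6, 17]. There, each level controls its own variables, whereas lexicographic linear programs are solvable in polynomial time.

The closest result in spirit is algebraic. Ranestad and Schreyer [14] showed that $z_1\cdots z_K$ has Waring rank $2^{K-1}$. By a theorem of Pratt [13], this many exact evaluations are needed to extract that coefficient from a black-box form of degree $K$. The same monomial appears below, but this bound does not transfer. Regular hierarchies form a restricted nonlinear family, and in ours a single exact evaluation certifies the equilibrium. The exponential cost appears only when the number of evaluations and their precision are counted together.

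We make three contributions. First, we prove that each bit of the equilibrium costs $2^K$ bits of the innermost objective, for certificates and deterministic algorithms on a regular class of nearly quadratic games (Theorem 3.1 and Corollary 3.2). Second, we show that this rate is attained, whether by one very accurate number or by $2^K$ moderately accurate ones (Theorem 4.1). Third, we prove exponential lower bounds for randomized algorithms at accuracy $d\ge C(K^3+\log(1/\epsilon))$ (Theorem 5.1). To our knowledge, these are the first lower bounds on the oracle bit complexity of lexicographic optimization that grow exponentially with the number of levels.

Several ingredients are borrowed. Chains of repeated squares are familiar from error bounds [16]. Midpoint coordinates are those of Poincaré's generating function in mechanics. Our triangular family of monomials is a variant of the method of partial derivatives [11], and the determinant estimate is the potential argument used for linear bandits [3].

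## 2. Games of Ordered Preference and the Oracle Model

A lower bound for one player applies to any number of players, so we consider one player with $K\ge2$ levels and decision $z\in\mathbb R^K$. As in [8], level $K$ is innermost and has the highest priority. Put $\mathcal Z_K:=\mathcal Z$, the feasible set, and let $\mathcal Z_{k-1}$ be the set of local minimizers of $J_k$ on $\mathcal Z_k$. The *local equilibria* are the points of $\mathcal Z_0$.

### 2.1. A Regular Class of Nearly Quadratic GOOPs

Let $\mathbb B_\rho$ be the open Euclidean ball of radius $\rho$ about $0$ in $\mathbb C^K$, and put $\Omega:=\mathbb B_{1/4}$. Fix $0<\epsilon\le1/64$. Let $\mathcal Z\subset\mathbb R^K$ be compact and convex, containing the real ball of radius $3\epsilon$ and contained in the closed real ball of radius $1/8$. The *reference game* has objectives

$$J_k(z)=\tfrac12z_k^2-z_{k+1}\quad(k<K),\qquad J_K^0(z)=\tfrac12z_K^2.\tag{2.1}$$

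Its equilibrium is $0$. If $\epsilon\le1/(24\sqrt K)$, we may take $\mathcal Z=[-3\epsilon,3\epsilon]^K$. The reference game then has convex quadratic objectives and linear constraints, as in [8, Section 3.1].

We keep $J_1,\dots,J_{K-1}$ fixed and perturb only the innermost objective.

**Definition 2.1 (Regular perturbations).** The class $\mathcal R_K(\epsilon)$ consists of the functions $J_K$ on $\Omega$ for which there are holomorphic functions $y_1,\dots,y_K,u_1,\dots,u_{K-1}$ on $\Omega$, real at real points, with $\|y(z)-z\|\le\epsilon$, $|u_k(z)-1|\le\epsilon$, and

$$J_K=\tfrac12y_K^2,\qquad J_k=\tfrac12y_k^2-u_ky_{k+1}\quad(k<K).\tag{2.2}$$

We identify $J_K$ with the game it defines. The class contains $J_K^0$, and every member satisfies $|J_K-J_K^0|\le\epsilon$ on $\Omega$.

**Proposition 2.2 (Regularity).** *Let $J_K\in\mathcal R_K(\epsilon)$. Then $\|Dy-I\|\le8\epsilon$ on $\overline{\mathbb B}_{1/8}$, and*

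$$\mathcal Z_{k-1}=\{z\in\mathcal Z:\ y_k(z)=\dots=y_K(z)=0\},\qquad k=1,\dots,K.$$

*The only local equilibrium is the unique zero $z^*$ of $y$ in $\mathcal Z$. It satisfies $\|z^*\|\le\epsilon$ and $\|z^*\|\le\frac87\|y(0)\|$.*

*Proof.* See Appendix A.

Thus no constraint is active at $z^*$, and in the coordinates $y$ each level minimizes the square of one coordinate on a coordinate subspace. This is the Morse–Bott property, which is locally equivalent to quadratic growth [15]. We use it in place of the constraint qualification of [8].

### 2.2. Finite-Precision Queries

The set $\mathcal Z$ and the objectives $J_1,\dots,J_{K-1}$ are known exactly. Only access to $J_K$ is charged. Call a finite nonempty set $\Lambda\subset\mathbb N_0^s$ a *lower set* if $\alpha\in\Lambda$ and $0\le\alpha'\le\alpha$ imply $\alpha'\in\Lambda$. Write $T_\Lambda f$ for the vector of Taylor coefficients of $f$ at $0$ with indices in $\Lambda$.

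**Definition 2.3 (Queries).** A *query* $(\gamma,\Lambda,b)$ consists of a real polynomial map $\gamma$ sending the closed unit polydisc of $\mathbb C^s$ into $\Omega$, a lower set $\Lambda$, and an integer $b\ge0$. An answer is *admissible* if it gives each entry of $T_\Lambda(J_K\circ\gamma)$ with absolute error at most $2^{-b}$. It is *correctly rounded* if each entry is a nearest multiple of $2^{-b}$. The *length* of the query is $|\Lambda|(b+1)$.

All these coefficients lie in $(-1,1)$, so the length counts the bits in the answer. A function value has $|\Lambda|=1$, and a value together with a gradient has $|\Lambda|=K+1$. Hessians and the Taylor tables of nested forward-mode automatic differentiation [4] are also queries.

We use one property of lower sets. If $h$ and $f$ are holomorphic near the closed unit polydisc, then $T_\Lambda(hf)$ is unchanged when the terms of $f$ outside $\Lambda$ are deleted. Parseval's identity on the torus therefore gives

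$$\|T_\Lambda(hf)\|\le\sup|h|\cdot\|T_\Lambda f\|.\tag{2.3}$$

**Definition 2.4 (Algorithms and certificates).** A deterministic *algorithm of accuracy $d$* makes adaptive queries and outputs $\hat z$ with $\|\hat z-z^*\|\le2^{-d}$, for every game in $\mathcal R_K(\epsilon)$ and all admissible answers.

A *test of accuracy $d$* is a deterministic procedure that receives a point $\hat z$ and arbitrary auxiliary data, makes adaptive queries, and accepts or rejects. For every game in $\mathcal R_K(\epsilon)$ and all admissible answers, it may accept only if $\|\hat z-z^*\|\le2^{-d}$.

A *certificate of accuracy $d$* is an accepting run of such a test on the reference game with correctly rounded answers. Its length is the total length of its queries.

For a KKT-type system, the auxiliary data are the multipliers, and the test evaluates the residual together with any second-order conditions. We do not limit the number of multipliers, their precision, or the amount of computation.

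## 3. A Lower Bound for Certifying GOOP Equilibria

Our main result says that the equilibrium can be moved without any given short list of queries detecting it.

**Theorem 3.1 (Undetectable shifts of the equilibrium).** *Let $(\gamma_i,\Lambda_i,b_i)$ be finitely many queries of total length $L$, and let $\tau\in\mathbb R$ satisfy*

$$|\tau|\le\frac{\epsilon}{12}\,2^{-L/2^K}.$$

*There is a game $J_K\in\mathcal R_K(\epsilon)$ with $z_1^*=\tau$ such that*

$$\|T_{\Lambda_i}((J_K-J_K^0)\circ\gamma_i)\|\le2^{-b_i-1}\qquad\text{for every }i.$$

**Corollary 3.2 (Exponential cost).** *Every certificate of accuracy $d$ has length*

$$L\ge2^K\bigl(d-\log_2(12/\epsilon)\bigr).\tag{3.1}$$

*The same bound holds for the run of any deterministic algorithm of accuracy $d$ on the reference game with correctly rounded answers.*

*Proof.* Apply Theorem 3.1 to the queries of the run, with $\tau=\pm\frac\epsilon{12}2^{-L/2^K}$. The answers received are admissible for both resulting games. The accepted or output point is therefore within $2^{-d}$ of both equilibria, so $|\tau|\le2^{-d}$. ∎

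We prove Theorem 3.1 in two steps. We first find coordinates in which a large family of regular perturbations is affine. We then hide the shift by linear algebra and a fixed-point argument.

### 3.1. Linearization in Midpoint Coordinates

The identities (2.2) are quadratic in $y$. They simplify in terms of the midpoint $x=(z+y)/2$ and the half-difference $\psi=(y-z)/2$, because $\frac12y_k^2-\frac12z_k^2=2x_k\psi_k$.

Put $\eta:=\epsilon/8$. Let $\mathcal P$ be the set of tuples $a=(a_1,\dots,a_K)$ of real polynomials in $x$, of degree at most $2K$, with

$$\sum_k\sup_{\mathbb B_{1/2}}|a_k|\le\eta.$$

This set is compact and convex. For a fixed real $\sigma$ and $a\in\mathcal P$, define

$$\chi_1=\sigma+x_1a_1,\qquad\chi_{k+1}=x_k\chi_k+x_{k+1}a_{k+1},\qquad v_k=1-\sum_{j\le k}a_j,\qquad\psi_k=\frac{\chi_k}{v_k}.\tag{3.2}$$

Unrolling the recursion gives a polynomial that depends affinely on $a$:

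$$W_a:=x_K\chi_K=\sigma\,x_1\cdots x_K+\sum_{k=1}^Ka_k\,x_k^2\,x_{k+1}\cdots x_K.\tag{3.3}$$

**Lemma 3.3 (A family of regular games).** *Let $|\sigma|\le\eta$ and $a\in\mathcal P$. For each $z\in\Omega$, the equation $z=x-\psi(x)$ has a unique solution $x_a(z)\in\overline{\mathbb B}_{3/8}$. This solution is holomorphic in $z$, real at real $z$, and continuous in $(a,z)$. The function*

$$J_K:=J_K^0+(2W_a/v_K)\circ x_a\tag{3.4}$$

*belongs to $\mathcal R_K(\epsilon)$, and its equilibrium has $z_1^*=-2\sigma$.*

*Proof.* See Appendix A.

### 3.2. Hiding the Shift from the Queries

The coefficient $\sigma$ determines $z_1^*$, while the polynomials $a_k$ are free to conceal it. For a polynomial $f$, define the seminorm

$$\|f\|_a^2:=\sum_i4^{b_i}\,\|T_{\Lambda_i}(f\circ x_a\circ\gamma_i)\|^2.$$

It depends on $a$ because the queries are posed in the coordinates $z$.

**Lemma 3.4 (Concealment in fixed coordinates).** *Let $\Gamma:=2^{L/2^K}$ and $|\sigma|\le\eta/(3\Gamma)$. For every $a\in\mathcal P$ there is $a'\in\mathcal P$ with $\|W_{a'}\|_a\le1/6$.*

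*Proof.* See Appendix A.

*Proof of Theorem 3.1.* Put $\sigma=-\tau/2$, so that $|\sigma|\le\eta/(3\Gamma)$. Consider the correspondence

$$\Phi(a):=\{a'\in\mathcal P:\ \|W_{a'}\|_a\le1/6\}.$$

Its values are nonempty by Lemma 3.4 and convex by (3.3). Taylor coefficients are Cauchy integrals, so $\|W_{a'}\|_a$ is continuous in $(a,a')$, and $\Phi$ has a closed graph.

Kakutani's theorem [7] states that such a correspondence on a nonempty compact convex subset of a Euclidean space has a fixed point $a\in\Phi(a)$. Take the game (3.4) for this $a$. It has $z_1^*=\tau$. Since $|2/v_K|\le8/3$, inequality (2.3) gives

$$\|T_{\Lambda_i}((J_K-J_K^0)\circ\gamma_i)\|\le\tfrac83\cdot\tfrac16\cdot2^{-b_i}<2^{-b_i-1}.\qquad∎$$

### 3.3. From Oracle Bounds to KKT Reformulations

Let $z\in\mathcal Z$, and let $w_1,\dots,w_q$ be real unit vectors with $q\ge1$. Take $\gamma(t)=z+\sum_jt_jw_j/(9q)$. Then $D^qJ_K(z)[w_1,\dots,w_q]$ is $(9q)^q$ times the coefficient of $t_1\cdots t_q$ in $J_K\circ\gamma$. It can thus be read from a query with $\Lambda=\{0,1\}^q$.

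Consequently, suppose a certificate of accuracy $d$ uses $r$ such derivatives, of order at most $q$, each with error $2^{-b}$. Then

$$r\cdot2^q\cdot\bigl(b+2+q\log_2(9q)\bigr)\ \ge\ 2^K\bigl(d-\log_2(12/\epsilon)\bigr).\tag{3.5}$$

If $r$ and $b$ are polynomial in $K$ and $d\ge\log_2(24/\epsilon)$, this forces $q\ge K-O(\log K)$.

**Remark 3.5 (The reduced KKT system).** Inequality (3.5) is consistent with the polynomial row count in [8, Proposition 3.2]. Each level of the reduced system differentiates the levels inside it, so its outermost row contains a derivative of $J_K$ of order $K$. By (3.5), no redesign that yields a valid test can lower this order by more than $O(\log K)$ while keeping the number of derivatives and their precision polynomial. Our bound does not cover an oracle that supplies derivatives of order $K$ at unit cost. Such an oracle is very strong: for $J(z)=z_1\cdots z_K$, the number $D^KJ[w_1,\dots,w_K]$ is a permanent, which is #P-hard to compute [18].

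**Remark 3.6 (Quadratic objectives with one nonlinear constraint).** Add a variable $z_{K+1}$, take $\frac12z_K^2-z_{K+1}$ as the innermost objective, and impose $z_{K+1}+J_K(z)-J_K^0(z)=0$. This is the same game. All its objectives are now known convex quadratics, and the only unknown is one equality constraint within $\epsilon$ of a linear one. The bound (3.1) then applies to queries of that constraint.

## 4. Matching Upper Bounds

The rate $2^K$ in (3.1) is attained across the trade-off between the number of coefficients and their precision.

**Theorem 4.1 (Optimal certificates).** *For all integers $d\ge1$ and $0\le j\le K$, there is a certificate of accuracy $d$ consisting of one query with $|\Lambda|=2^j$ and*

$$b=2^{K-j}(d+3)+\bigl\lceil j\log_2(15\sqrt K)\bigr\rceil+1.$$

*In particular, for $\epsilon=1/64$, the shortest certificate has length between $2^K(d-10)$ and $2^K(d+3)+2$.*

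*Proof.* See Appendix A.

For $j=0$, the certificate is one function value with about $2^Kd$ bits. For $j=K$, it consists of $2^K$ numbers with $d+O(K\log K)$ bits each. The second case shows that (3.1) is not explained by ill-conditioning, since moderate precision suffices when enough numbers are read.

Finding the equilibrium on this class costs only a constant factor more than certifying it.

**Theorem 4.2 (Deterministic complexity).** *For $d\ge1$, there is a deterministic algorithm of accuracy $d$ on $\mathcal R_K(\epsilon)$ that uses only function values, of total length $O(2^Kd)$. Hence, for $\epsilon=1/64$ and $d\ge20$, the optimal worst-case length is $\Theta(2^Kd)$.*

*Proof.* See Appendix A.

## 5. Lower Bounds for Randomized Algorithms

The game in Theorem 3.1 is chosen after the queries are known, so randomized algorithms need a different argument. A *randomized algorithm of accuracy $d$* is a measurable procedure that achieves $\|\hat z-z^*\|\le2^{-d}$ with probability at least $2/3$. It must do so for every game in $\mathcal R_K(\epsilon)$ and every oracle giving admissible, possibly random, answers.

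**Theorem 5.1 (Randomized lower bound).** *There is an absolute constant $C$ with the following property. Suppose a randomized algorithm of accuracy $d$ reads at most $r\ge1$ coefficients in total, each to at most $b\ge1$ bits. If $d\ge C(K^3+\log(1/\epsilon))$, then*

$$rb\ge\tfrac12\,(4/3)^K\,d\qquad\text{and}\qquad r\ge e^{-1}\,2^{\,K-\log_2K\cdot\log_2b}.$$

*Proof.* See Appendix A.

The proof multiplies each level by a random factor close to $1$. It shows that every such factor removes a fixed fraction of the information that the answers carry about the outer levels.

## 6. Conclusion

A system of polynomial size does not make nonlinear GOOP equilibria cheap to verify. In the finite-precision black-box model, certification costs $2^K$ bits per bit of the equilibrium on regular games arbitrarily close to a convex quadratic one. This is the same exponential factor that appears in the size of the complete KKT system.

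The result concerns absolute errors and nonconvex perturbations. It does not bound unit-cost exact arithmetic, methods that inspect formulas for the objectives, or methods that need only be correct on convex games. For randomized algorithms with unrestricted precision, the correct base lies between $4/3$ and $2$, and we have not determined it.

## Appendix A. Supplementary results

### Proof of Proposition 2.2

Cauchy's estimate gives $\|Dy-I\|\le8\epsilon\le1/8$ on $\overline{\mathbb B}_{1/8}$. Thus $z\mapsto z-y(z)$ is a $1/8$-contraction of the closed real ball of radius $1/8$ into the ball of radius $\epsilon$. Its unique fixed point $z^*$ satisfies $\|z^*\|\le\epsilon$ and $\|z^*\|\le\|y(0)\|+\|z^*\|/8$.

For $z\in\mathcal Z$, define a curve near $s=0$ by $z(0)=z$ and $y(z(s))=(1-s)y(z)$. Its initial velocity is $\dot z=-Dy(z)^{-1}y(z)$, so

$$\|z+\dot z\|\le\|z-y(z)\|+\|I-Dy(z)^{-1}\|\,\|y(z)\|\le\epsilon+\tfrac{64\epsilon}7\cdot\tfrac9{64}<3\epsilon.$$

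Hence $z+\dot z$ is interior to $\mathcal Z$. By convexity, $z(s)=(1-s)z+s(z+\dot z+O(s))$ lies in $\mathcal Z$ for small $s\ge0$.

Now argue by downward induction on $k$. Suppose $\mathcal Z_k$ is the subset of $\mathcal Z$ where $y_{k+1},\dots,y_K$ vanish. By (2.2), $J_k=\frac12y_k^2$ on this set, so its points with $y_k=0$ are global minimizers. From any other point, the curve stays in $\mathcal Z_k$ and strictly decreases $J_k$. This identifies $\mathcal Z_{k-1}$. ∎

### Proof of Lemma 3.3

On $\mathbb B_{1/2}$, recursion (3.2) gives

$$\sum_k|\chi_k|\le|\sigma|+\tfrac12\sum_k|\chi_k|+\tfrac12\eta,$$

so $\sum_k|\chi_k|\le3\eta$. Since $|v_k|\ge3/4$, we get $\|\psi\|\le4\eta$. By Cauchy's estimate, $\|D\psi\|\le32\eta\le1/16$ on $\overline{\mathbb B}_{3/8}$.

For $z\in\Omega$, the map $x\mapsto z+\psi(x)$ is therefore a contraction of $\overline{\mathbb B}_{3/8}$ into itself. Its iterates from $0$ converge uniformly in $(a,z)$. This gives $x_a$ and its stated properties.

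With $x=x_a(z)$, put

$$y=x+\psi(x),\qquad u_k=1-2a_{k+1}(x)/v_k(x).$$

Then $\|y-z\|=2\|\psi\|\le\epsilon$ and $|u_k-1|\le8\eta/3\le\epsilon$. Since $v_k=v_{k+1}+a_{k+1}$,

$$v_k\psi_{k+1}=\chi_{k+1}+a_{k+1}\psi_{k+1}=x_k\chi_k+a_{k+1}y_{k+1}.$$

Thus $x_k\psi_k=\psi_{k+1}-(a_{k+1}/v_k)y_{k+1}$. For $k<K$, it follows that

$$J_k(z)=\tfrac12y_k^2-2x_k\psi_k-x_{k+1}+\psi_{k+1}=\tfrac12y_k^2-u_ky_{k+1}.$$

Also $\frac12y_K^2=\frac12z_K^2+2x_K\psi_K$, which is the function (3.4). So (2.2) holds.

At the equilibrium, $y=0$, so $\psi=-x$ and $z^*=2x$. The first coordinate of $\psi=-x$ reads $\sigma+x_1a_1=-x_1(1-a_1)$. Hence $x_1=-\sigma$. ∎

### Proof of Lemma 3.4

For $T\subseteq[K]:=\{1,\dots,K\}$, write $x^T=\prod_{k\in T}x_k$. On $\mathbb B_{1/2}$,

$$\sum_T|x^T|^2=\prod_k(1+|x_k|^2)\le e^{1/4}.\tag{A.1}$$

**Step 1: A determinant bound.** Let $E$ be the real matrix whose column $T$ stacks the vectors $2^{b_i}T_{\Lambda_i}(x^T\circ x_a\circ\gamma_i)$. By Parseval's identity and (A.1), each row belonging to query $i$ has squared norm at most $e^{1/4}4^{b_i}$. Hadamard's inequality gives

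$$\det(I+E^\top E)=\det(I+EE^\top)\le\prod_i\bigl(1+e^{1/4}4^{b_i}\bigr)^{|\Lambda_i|}\le4^L.$$

**Step 2: A short polynomial.** For real $g=\sum_Tg_Tx^T$, consider the squared norm $\sum_Tg_T^2+\|g\|_a^2$. The Gram matrix of the $2^K$ monomials in this norm is $I+E^\top E$.

Order the subsets by declaring $T\succ S$ when the largest element of the symmetric difference $S\triangle T$ lies in $T$. The Gram determinant is the product, over $S$, of the squared distance from $x^S$ to the span of $\{x^T:T\succ S\}$. One factor is at most $4^{L/2^K}=\Gamma^2$. So, for some $S$, there is a real polynomial

$$g=x^S+\sum_{T\succ S}g_Tx^T\qquad\text{with}\qquad\sum_Tg_T^2+\|g\|_a^2\le\Gamma^2.$$

**Step 3: Multiplication by the complementary monomial.** Let $S^c=[K]\setminus S$. Suppose $T\succ S$ and $k=\max(S\triangle T)$. Then $k$ lies in both $T$ and $S^c$, while every $j>k$ lies in exactly one of them. Hence $x^{S^c}x^T$ is $x_k^2x_{k+1}\cdots x_K$ times a monomial in $x_1,\dots,x_{k-1}$.

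Comparison with (3.3) shows that $\sigma x^{S^c}g=W_{a'}$, where $a'_k=0$ for $k\in S$ and

$$a'_k=\sigma\,x^{S^c\cap[k-1]}\sum_{T:\ \max(S\triangle T)=k}g_T\,x^{T\cap[k-1]}\qquad(k\in S^c).$$

The monomials in this sum are distinct. By Cauchy–Schwarz and (A.1),

$$\sup_{\mathbb B_{1/2}}|a'_k|\le|\sigma|\,2^{-|S^c\cap[k-1]|}\,e^{1/8}\,\Gamma.$$

Summing over $k\in S^c$ gives at most $2e^{1/8}|\sigma|\Gamma\le\eta$, so $a'\in\mathcal P$. Finally, (2.3) gives $\|W_{a'}\|_a\le|\sigma|\,\|g\|_a\le\eta/3\le1/6$. ∎

### Proof of Theorem 4.1

Put $l=K-j$ and $h=1/(8\sqrt K)$. Use the query

$$\gamma(t)=h\,(0,\dots,0,t_{l+1},\dots,t_K),\qquad\Lambda=\{0,1\}^j.$$

The test accepts only $\hat z=0$, and only if every answer has modulus at most $2^{-b}$. It accepts in the reference game, where all the requested coefficients vanish. We show that acceptance in any game of the class implies $\|z^*\|\le2^{-d}$.

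Let $|f|_{(k)}$ be the Euclidean norm of those multilinear Taylor coefficients of $f\circ\gamma$ that involve no $t_i$ with $i>k$. For $k\le l$, this is $|f(0)|$. Put $e_k=|\frac12y_k^2|_{(k)}$ for $k\ge1$, and $e_0=|y_1(0)|$. Acceptance gives $e_K\le2^{j/2}2^{1-b}$.

For $k\ge2$, (2.1) gives $|J_{k-1}|_{(k-1)}=0$. By (2.2) and (2.3),

$$e_{k-1}\le(1+\epsilon)\,|y_k|_{(k-1)}.\tag{A.2}$$

This also holds for $k=1$, by the definition of $e_0$.

Let $k>l$. The coefficients counted in $e_k$ that contain $t_k$ have norm $h\,|y_k\,\partial_ky_k|_{(k-1)}$. Since $|\partial_ky_k|\ge7/8$ on $\overline{\mathbb B}_{1/8}$, inequality (2.3) gives $|y_k|_{(k-1)}\le8e_k/(7h)$. So $e_{k-1}\le10\sqrt K\,e_k$ by (A.2), and

$$e_l\le(15\sqrt K)^j\,2^{1-b}\le2^{-2^l(d+3)}.$$

For $k\le l$, we have $|y_k|_{(k-1)}=\sqrt{2e_k}$, so $e_{k-1}\le2\sqrt{e_k}$. Iterating gives $e_0\le4e_l^{2^{-l}}\le2^{-d-1}$.

Finally, $J_k(0)=0$ for $k<K$, so

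$$|y_{k+1}(0)|=\frac{y_k(0)^2}{2|u_k(0)|}\le\frac{|y_k(0)|}2.$$

Hence $\|y(0)\|\le2e_0/\sqrt3$, and Proposition 2.2 gives $\|z^*\|\le2e_0\le2^{-d}$. The last assertion of the theorem follows from the case $j=0$ and from (3.1), since $\log_2768<10$. ∎

### Proof of Theorem 4.2

Define a curve by $c_1(t)=t$ and $c_{k+1}(t)=\frac12c_k(t)^2$. It lies in $\Omega$ for complex $|t|\le0.24$. It parametrizes the common zeros of $J_1,\dots,J_{K-1}$, so $z^*=c(t^*)$ with $t^*=z_1^*$.

Along the curve, (2.2) gives $y_{k+1}/2=(y_k/2)^2/u_k$. With principal powers, it follows that

$$\tfrac12J_K(c(t))=\bigl(\tfrac12\varphi(t)\bigr)^{2^K},\qquad\varphi:=\Bigl(y_1\prod_{k<K}u_k^{-2^{-k}}\Bigr)\circ c.$$

On the disc $|t|\le0.24$,

$$|\varphi(t)-t|\le\epsilon+(0.24+\epsilon)\frac{\epsilon}{1-\epsilon}\le0.02.$$

Cauchy's estimate gives $\varphi'\ge0.9$ and $|\varphi''|\le1$ on $[-0.04,0.04]$. Also $\varphi(t^*)=0$.

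Suppose we know that $|t^*-t_0|\le h$, starting from $t_0=0$ and $h=1/64$. Then $\varphi(t_0-h)\le0\le\varphi(t_0+h)$. Query $J_K$ at $c(t_0\pm h)$ with $b=2^K\log_2(2/h^2)$. Replace negative answers by $0$ and take roots. Since $|s^\theta-\tilde s^\theta|\le|s-\tilde s|^\theta$ for $s,\tilde s\ge0$ and $0<\theta\le1$, this gives both values of $\varphi$ within $h^2$, with the known signs.

The linear interpolant of the computed values is within $\frac32h^2$ of $\varphi$ on the interval and has a zero $t_1$ there. Hence $|t_1-t^*|\le2h^2$. Repeat with $(t_1,2h^2)$ in place of $(t_0,h)$. All intervals stay in $[-0.04,0.04]$.

Stop when $2h\le2^{-d}$ and output $c(t_0)$, which is accurate because $\|c'\|\le2$. The quantity $\log_2(1/(2h))$ doubles at each step, so the total length is $O(2^Kd)$. The matching lower bound is (3.1). ∎

### Proof of Theorem 5.1

We first prove that, for every $p\ge1$ and with $\theta=(1+2^{-p})/2$,

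$$d\le b\,(r\theta^K)^{1/p}+O\bigl(K^2\log(b+3)+\log(r/\epsilon)\bigr),\tag{A.3}$$

where the implied constant is absolute.

Let $\pi_m$ be the probability density proportional to $(1-\|\omega\|^2)_+^2$ on an $m$-dimensional Euclidean space. It is $C^1$, and integration in polar coordinates gives

$$\int\|\nabla\pi_m\|=\frac{m(m+2)(m+4)}{(m+1)(m+3)}\le m+2.$$

**Step 1: Random games and answers.** For a polynomial $f$, put $|f|_1=\sum_\alpha|f_\alpha|2^{-|\alpha|}$. This norm is submultiplicative and bounds $\sup_\Omega|f|$. Deleting the terms of degree at least $b+3$ changes $f$ on $\Omega$ by at most $2^{-b-3}|f|_1$.

Let $\mathcal A$ be the algebra of real polynomials in $z$ modulo those terms. Its dimension $\nu$ satisfies $4\le\nu\le(b+3)^K$. Put $R=2\sqrt\nu$, and give $\mathcal A$ the Euclidean norm

$$\|f\|=R\Bigl(\sum_\alpha|f_\alpha|^24^{-|\alpha|}\Bigr)^{1/2}.$$

Then $2|f|_1\le\|f\|\le R|f|_1$. Young's convolution inequality gives $\|fg\|\le|f|_1\|g\|$. These inequalities also hold for complex coefficients.

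Put $\rho=\epsilon/(2K)$. Let $\pi$ be the density of $\rho\omega\in\mathcal A$ for $\omega\sim\pi_\nu$, and draw $A_1,\dots,A_K$ independently from $\pi$. For $|\tau|\le\rho$, define polynomials

$$f_0=-\tau,\qquad f_k=F_k(A_k,f_{k-1}),\qquad F_k(A,f):=\tfrac12(1+A)(z_k+f)^2-\tfrac12z_k^2.$$

If $|A|_1,|f|_1\le\rho$, then

$$|F_k(A,f)|_1\le\tfrac9{32}\rho+\tfrac12\rho+\tfrac12\rho^2\le\rho,\tag{A.4}$$

with or without truncation.

Using the untruncated polynomials, put

$$J_K=J_K^0+f_K,\qquad y_k=(1+A_k)^{1/2}(z_k+f_{k-1}),\qquad u_k=(1+A_{k+1})^{-1/2}.$$

Then (2.2) holds, $|y_k-z_k|\le2\rho$, and $|u_k-1|\le\rho$ on $\Omega$. So $J_K\in\mathcal R_K(\epsilon)$, and $z_1^*=\tau$.

The oracle computes each requested coefficient using the truncation of $f_K$, and adds independent noise $2^{-b-1}\omega$ with $\omega\sim\pi_1$. These answers are admissible. Truncation respects products, so from now on we run the recursion in $\mathcal A$.

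**Step 2: Compatible norms.** For a positive definite operator $G$ on $\mathcal A$, write $\|f\|_G=\|G^{1/2}f\|$. Call $G$ *compatible* if $G\succeq I$ and

$$\|fg\|_G\le\|f\|\,\|g\|_G\quad\text{for all }f,g\text{ in the complexification of }\mathcal A.\tag{A.5}$$

The identity is compatible. If $G$ is compatible and $H=G^{1/2}$, then $I\preceq H\preceq G$ and

$$\|fg\|_H\le\|f\|\,\|g\|_H,\qquad\|fg\|_G\le\|f\|_H\,\|g\|_H.\tag{A.6}$$

Both inequalities follow from the three-lines theorem on the strip $0\le\operatorname{Re}s\le1$, evaluated at $s=1/2$. For the first, use the operators $g\mapsto G^{s/2}(f\cdot G^{-s/2}g)$, whose norms are at most $\|f\|$ on both boundary lines. For the second, use the vectors

$$G^{1/2}\bigl[(G^{s/2-1/4}f)\,(G^{1/4-s/2}g)\bigr].$$

By (A.5) and commutativity, their norms are at most $\|f\|_H\|g\|_H$ on both lines.

For a positive definite $G$ with eigenvalues $\lambda_i$, define

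$$\Psi(G)=\sum_i\bigl(\log_2(\lambda_i/2)\bigr)_+^p.$$

Termwise comparison gives $\Psi(G^{1/2})\le2^{-p}\Psi(G)$ and $\Psi(I+G/2)\le\Psi(G)$.

A *$(B,M)$-experiment* is a family of probability densities $\mu(o\mid f)$ on a space of outcomes $o$, of class $C^1$ in $f\in\mathcal A$, together with compatible operators $G_o$ depending measurably on $o$. We require $\Psi(G_o)\le B$ and

$$\int\dot\mu(o\mid f)\,do\le M\quad\text{whenever }|f|_1\le\rho,\qquad\text{where }\ \dot\mu(o\mid f):=\sup_{\|\Delta\|_{G_o}\le1}|\partial_\Delta\mu(o\mid f)|.$$

**Step 3: The answers form an experiment.** Fix the algorithm's random seed, and pad with value queries so that it reads exactly $r$ numbers. Let $o\in\mathbb R^r$ list the answers, and let $\mu(o\mid f)$ be its density when $f_K=f$.

The $j$th requested coefficient is a known number plus $\ell_j(f)$. Both the number and the linear functional $\ell_j$ depend only on $o_1,\dots,o_{j-1}$, and $|\ell_j(f)|\le|f|_1$. Define

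$$\|f\|_{G_o}^2=\|f\|^2+\frac{4^b}r\sum_j|\ell_j(f)|^2.$$

For the untruncated product, (2.3) gives $\sum_j|\ell_j(fg)|^2\le|f|_1^2\sum_j|\ell_j(g)|^2$. Truncation changes each $\ell_j(fg)$ by at most $2^{-b-3}|f|_1|g|_1$. Hence $\|fg\|_{G_o}^2\le2|f|_1^2\|g\|_{G_o}^2$ in $\mathcal A$, and $G_o$ is compatible.

At most $r$ eigenvalues of $G_o$ exceed $1$, and none exceeds $1+4^b$. So $\Psi(G_o)\le r(2b)^p$.

If $\|\Delta\|_{G_o}\le1$, then $|\ell_j(\Delta)|\le\sqrt r\,2^{-b}$. The density $\mu$ is a product of $r$ shifted noise densities. Differentiating one factor at a time and integrating from $o_r$ back to $o_1$ gives $\int\dot\mu\le6r^{3/2}$. We thus have an $(r(2b)^p,\,6r^{3/2})$-experiment.

**Step 4: Passing through one level.** Given a $(B,M)$-experiment $\mu$ and a level $k$, let

$$\bar\mu(o\mid f)=\int\pi(A)\,\mu\bigl(o\mid F_k(A,f)\bigr)\,dA.$$

We construct a $\bigl(\theta B,\ O(\nu^2)(M+1/\rho)\bigr)$-experiment with outcomes $(o,\zeta)$ whose $o$-marginal is $\bar\mu$.

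Write $\xi=z_k+f$, $G=G_o$, and $H=G^{1/2}$. Let $\phi_o$ be the density of $H^{-1/2}\omega$ for $\omega\sim\pi_\nu$, and put

$$\mu'(o,\zeta\mid f)=\bar\mu(o\mid f)\,\phi_o(\zeta-\xi).$$

The new outcome $\zeta$ is a noisy copy of $\xi$, with $\|\zeta-\xi\|_H\le1$.

*The new norm.* Let $Z$ be multiplication by $\zeta/(1+\|\zeta\|)$, so that $\|Z\|\le1$. Define

$$Q(\Delta,\beta)=\|\Delta-Z\beta\|_G^2+\|\beta\|_H^2,\qquad\|\beta\|_{G_1}^2=Q(0,\beta),\qquad\|\Delta\|_{G_2}^2=\min_\beta Q(\Delta,\beta).$$

Both $G_1$ and $G_2$ satisfy (A.5), because $G$ and $H$ do and $Z$ commutes with multiplication. Completing the square in $\beta$ gives $Q=Y^\top Y$, where $Y$ is block triangular with diagonal blocks $G_2^{1/2}$ and $G_1^{1/2}$.

Weyl's majorant theorem [1, Theorem II.3.6] compares the eigenvalues $\lambda_i$ and singular values $s_i$ of a square matrix. It gives $\sum_ig(|\lambda_i|)\le\sum_ig(s_i)$ whenever $g\ge0$ and $t\mapsto g(e^t)$ is convex and nondecreasing. Applying it to $Y$ with $g(s)=(\log_2(s^2/8))_+^p$ yields the first inequality in

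$$\Psi(G_1/4)+\Psi(G_2/4)\le\Psi(Q/4)\le\Psi(G)+\Psi(H)\le2\theta B.$$

The second inequality holds because $(\Delta,\beta)\mapsto(\Delta-Z\beta,\beta)$ has norm at most $2$. Choose the least $i\in\{1,2\}$ with $\Psi(G_i/4)\le\theta B$, and assign $G'=I+G_i/8$ to the outcome $(o,\zeta)$. Then $G'$ is compatible and $\Psi(G')\le\theta B$.

*The derivative bound.* Let $|f|_1\le\rho$. We may assume $\|\zeta-\xi\|_H\le1$, since otherwise $\mu'$ and its derivative vanish. Then $\|\xi\|\le R$ and $1+\|\zeta\|\le2R$. Since $G_i\preceq8G'$, it suffices, up to a factor $3$, to treat directions with $\|\Delta\|_{G_i}\le1$. For these we claim that

$$\Delta=\alpha+\xi\beta,\qquad\|\xi\alpha\|_G\le3R,\qquad\|\beta\|\le1,\qquad\|\Delta\|_H\le2\tag{A.7}$$

for some $\alpha,\beta\in\mathcal A$.

- If $i=1$, then $\|\Delta\|_H\le1$ and $\|\zeta\Delta\|_G\le2R$. By (A.6), $\|(\xi-\zeta)\Delta\|_G\le1$. Take $\alpha=\Delta$ and $\beta=0$.
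- If $i=2$, then $\Delta=\alpha_0+Z\beta_0$ with $\|\alpha_0\|_G\le1$ and $\|\beta_0\|_H\le1$. Hence $\|\Delta\|_H\le2$. Take $\beta=\beta_0/(1+\|\zeta\|)$ and $\alpha=\alpha_0+(\zeta-\xi)\beta$. Then $\|\alpha\|_G\le2$ by (A.6), and $\|\xi\alpha\|_G\le2R$ by (A.5).

By (A.7), the derivative of $F_k(A,f)$ with respect to $f$ in direction $\Delta$ is

$$(1+A)\xi\alpha+(1+A)\xi^2\beta.$$

Since $\|1+A\|\le2R$, the first term has $G$-norm at most $6R^2$. The second term is the derivative of $F_k$ with respect to $A$ along the vector field $V(A)=2(1+A)\beta$. This field satisfies $\|V\|\le4R$ and $|\operatorname{div}V|\le2\nu$ on the support of $\pi$. Integrating by parts in $A$ gives

$$|\partial_\Delta\bar\mu|\le\int\Bigl[6R^2\,\pi\,\dot\mu(o\mid F_k)+\bigl(4R\|\nabla\pi\|+2\nu\pi\bigr)\mu(o\mid F_k)\Bigr]dA.$$

Also $|\partial_\Delta\phi_o|\le2\|H^{-1/2}\nabla\phi_o\|$, and the right side has integral at most $2(\nu+2)$.

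Neither bound depends on $\Delta$. We may therefore take the supremum over $\Delta$ and integrate over $\zeta$ and $o$. Using (A.4), we obtain

$$\int\dot\mu'\le3\Bigl(6R^2M+\frac{4R(\nu+2)}\rho+2\nu+2(\nu+2)\Bigr)=O(\nu^2)\,(M+1/\rho).$$

**Step 5: Comparing two equilibria.** Apply Step 4 to the experiment of Step 3, for $k=K,\dots,1$. The result is a $(B_*,M_*)$-experiment with parameter $f_0$, where

$$B_*=r(2b)^p\theta^K,\qquad\log(RM_*)=O\bigl(K^2\log(b+3)+\log(r/\epsilon)\bigr).$$

One marginal of its outcome is the law of the algorithm's answers for the random game of Step 1.

Put $X=b(r\theta^K)^{1/p}$. Every operator $G$ of this experiment has largest eigenvalue at most $2\cdot4^X$. So the constant polynomial satisfies $\|1\|_G\le\sqrt2\,R\,2^X$. Integrating along the segment of constants shows that, for $0<\tau\le\rho$, the laws of the answers for $\tau$ and $-\tau$ have $L^1$ distance at most

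$$2\sqrt2\,\tau RM_*2^X.$$

This bound holds for every seed.

Take $\tau=2^{1-d}$. If $\tau>\rho$, then (A.3) is immediate. Otherwise, the event $\hat z_1>0$ has probability at least $2/3$ under $\tau$ and at most $1/3$ under $-\tau$. The displayed bound is therefore at least $2/3$. Taking logarithms proves (A.3).

**Step 6: Choosing $p$.** If $r\ge2^Kd$ or $b\ge2^Kd$, both conclusions of the theorem are immediate. Otherwise, the last term of (A.3) is $O(K^3+K^2\log d+\log(1/\epsilon))$, which is at most $d/2$ when $C$ is large enough. Hence

$$r\ge\theta^{-K}\Bigl(\frac d{2b}\Bigr)^p.$$

Taking $p=1$ gives $\theta=3/4$ and the first conclusion. Taking $p=\log_2K$ gives $\theta^{-K}=2^K(1+1/K)^{-K}\ge2^K/e$ and, since $d\ge2$, the second. ∎
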